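\documentclass[11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{pf}{Proof}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\begin{frontmatter}
\title{The Optimal Number of State Following (StaF) Exponential Kernel Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A state following (StaF) approximation represents a function on a ball of radius $r$ about a moving state $x\in\mathbb{R}^n$, using kernel functions centered inside that ball. Rosenfeld, Kamalapurkar and Dixon showed that $\binom{n+N+S}{n}$ exponential kernels match the accuracy of polynomials of degree $N$, where $S$ is an auxiliary degree. Their count grows at least like $R^n$, where $R=r\|x\|$. It is shown here that, for $n\ge2$ and states away from the origin, the necessary and sufficient number of kernels for accuracy $\epsilon$ has the order
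$$R+\frac{L}{\log(e+L/R)},\qquad L=(N+1)^n\log(N+2)+(N+1)^{n-1}\log\frac1\epsilon,$$
with constants that depend only on $n$. For fixed $r$ and $L=o(R)$ the number is $(1+o(1))R$ in every dimension. The upper bound uses centers that are affine in the state and independent of the function, while the lower bound allows arbitrary centers in the ball.

The corresponding problem for the Hilbert space norm is solved asymptotically. For every function in the space and every tolerance smaller than its norm, $(1+o(1))\|x\|^2$ kernels are necessary and sufficient. A gradient chase law maintains the approximation with this number of kernels.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The cost of a real-time function approximation is governed largely by the number of basis functions whose weights must be tuned. In feedback control, the approximation is often needed only near the current state. This observation led Rosenfeld, Kamalapurkar and Dixon to the state following (StaF) method \cite{RKD}, in which the centers of a collection of kernel functions travel with the state. The method has been used to approximate value functions in model-based reinforcement learning \cite{KRD}.

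A basic question about the method is how many kernel functions it requires. Theorem 3.1 of \cite{RKD} shows that one finite number serves for all states in a compact set, but gives no value for it. For the exponential kernel and the supremum norm, Theorem 4.1 of \cite{RKD} gives the count
\begin{equation}\label{eq:old}
\binom{n+N+S}{n}.
\end{equation}
Here $N$ is the degree of a polynomial that approximates the function on the ball of radius $r$ about the state $x$, and $S$ is the degree of a polynomial $q$ for which $e^{x^Ty}q(y)$ is close to $1$ on that ball. Proposition \ref{prop:linear} below shows that $S\ge(1-o(1))r\|x\|$. Thus \eqref{eq:old} grows at least as fast as the volume of a ball that contains the operating region, even though the approximation is local.

This paper determines the correct count. The cost of the position of the state is linear in $r\|x\|$ in every dimension. Up to a logarithmic factor, it is added to the cost $N^n$ of the polynomial, and the logarithmic factor is shown to be unavoidable. The improvement comes from placing all centers on one short arc of a rational curve. A pole of the curve generates all monomials in $n$ variables, so that the distance to the origin has to be overcome only once.

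Several strands of earlier work are related. Recovering monomials from coalescing exponentials is classical (cf. \cite{dBR,Mhaskar}), and is the basis of \eqref{eq:old}. In one variable, the threshold $S\sim r\|x\|$ belongs to the theory of incomplete and weighted polynomials \cite{SV,MS,Totik}, and is not claimed as new. Frequencies on a curve occur in the theory of multivariate superoscillations \cite{CPSS}, which provides convergence theorems; the recent quantitative estimates in \cite{BGS} concern a single direction. Lower bounds on the number of Gaussians or coherent states have been derived from the rank of a Hankel operator \cite{FZ,CC}. Those bounds are for unconstrained centers, so they do not detect the position of the state. The lower bound below starts from the same operator, and supplements the rank with a determinant estimate. The author knows of no earlier improvement of the order of \eqref{eq:old} for centers confined to the ball about the state.

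Section \ref{sec:problem} formulates the counting problem, and Section \ref{sec:curve} constructs the approximation along a curve. The upper bound is established in Section \ref{sec:upper} and the matching lower bound in Section \ref{sec:lower}. Section \ref{sec:hilbert} treats the Hilbert space norm, and Section \ref{sec:chase} supplies a weight update law.

\section{The Kernel Counting Problem Statement}\label{sec:problem}

Throughout, $n\ge2$ and $K(x,y)=\exp(x^Ty)$. The open ball of radius $r$ about $x$ is $N_r(x)$, the supremum norm over its closure is $\|\cdot\|_{\infty,x}$, and the closed unit ball of $\mathbb{R}^n$ is $B$. The space of real polynomials of degree at most $N$ is $\Pi_N$. The letter $C$ denotes a positive constant that depends only on $n$ and may change from line to line.

Given a compact set $D\subset\mathbb{R}^n$ and a function $V$, the objective is to find center functions $c_i(x)\in N_r(x)$ and weight functions $w_i(x)$, $i=1,\dots,M$, for which
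$$\hat V(y;x)=\sum_{i=1}^Mw_i(x)K(y,c_i(x))$$
is close to $V$ on $\overline{N_r(x)}$ for every $x\in D$, with $M$ as small as possible.

As in \eqref{eq:old}, accuracy is measured against polynomials. For an integer $N\ge0$ and $0<\epsilon\le1/2$, let $M^*(x)=M^*(x,r,N,\epsilon)$ be the least $M$ with the following property: for each $p\in\Pi_N$ with $\|p\|_{\infty,x}\le1$, there are centers $c_i\in N_r(x)$ and real weights $w_i$, all of which may depend on $p$, such that
$$\Big\|p-\sum_{i=1}^Mw_iK(\cdot,c_i)\Big\|_{\infty,x}\le\epsilon.$$
The answer is expressed through the quantities
\begin{equation}\label{eq:L}
\begin{aligned}
L&=(N+1)^n\log(N+2)+(N+1)^{n-1}\log(1/\epsilon),\\
\mathcal{B}(R,L)&=R+\frac{L}{\log(e+L/R)}.
\end{aligned}
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} show that
\begin{equation}\label{eq:main}
C^{-1}\mathcal{B}(r\|x\|,L)\le M^*(x)\le C\,\mathcal{B}(r\|x\|,L)
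\end{equation}
whenever $\|x\|\ge2\max\{r,1/r\}$. Some restriction on $x$ is needed for the lower bound. If $\|x\|<r$, then the centers may coalesce at the origin, and $\binom{n+N}{n}$ kernels suffice for every $\epsilon$.

The reproducing kernel Hilbert space of $K$ is denoted by $H$. It consists of the entire functions that are real on $\mathbb{R}^n$ and have finite Fock norm (cf. \cite{Zhu}),
\begin{equation}\label{eq:fock}
\|f\|_H^2=\pi^{-n}\int_{\mathbb{C}^n}|f(z)|^2e^{-\|z\|^2}\,dz.
\end{equation}
Polynomials are dense in $H$. Since restriction to a ball is injective on $H$, the restricted Hilbert space norm used in \cite{RKD} coincides with $\|\cdot\|_H$.

\section{Feasibility of Approximation Along a Single Curve}\label{sec:curve}

The first theorem reduces approximation in $n$ variables to the design of one function of one variable. Let $R\ge1$, and let $P$ be a real polynomial of degree less than $M$. The function $g(t)=e^{Rt}P(t)$ will be called an \emph{$(R,M)$-carrier} if its moments
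$$\mu_j=\frac1{j!}\int_{-\infty}^0(-s)^jg(s)\,ds$$
satisfy $\mu_0\ge3/4$ and $|\mu_j|\le(4M)^j$ for all $j\ge0$. Its derivatives and iterated integrals are the entire functions
$$g_j=g^{(j)},\qquad g_{-j-1}(t)=\int_0^t\frac{(t-s)^j}{j!}g(s)\,ds\qquad(j\ge0).$$
A carrier is useful when these functions are very small in the region of approximation. For a polynomial $p$, let $[p]=\max_\alpha|\partial^\alpha p(0)|$.

\begin{theorem}\label{thm:curve}
Let $g$ be an $(R,M)$-carrier, $N\ge0$, $J=2N+2$, $Q=J^n$, $0<\delta\le(4n^3J^2)^{-1}$, and $\xi>0$. For $i=1,\dots,M$ there exist $a_i\in\mathbb{R}$ and $b_i\in\mathbb{R}^n$ with $|a_i-R|+\|b_i\|<\xi$, and real functions $W_i(p,\theta)$ that are linear in $p$ and polynomial in $\theta$, such that
\begin{multline}\label{eq:curve}
\Big|p(u)-\sum_{i=1}^MW_i(p,\theta)e^{(a_i\theta+b_i)^Tu}\Big|\\
\le[p]\,e^{\|u\|}\Big\{2\delta(4n^2\delta)^{N+1}+\Big(\frac{2M}{\delta^3}\Big)^Q\sup_{j<Q}|g_j(\theta^Tu)|+\xi e^{(R+1)\|u\|}\Big\}
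\end{multline}
for all $p\in\Pi_N$, $\theta\in B$ and $u\in\mathbb{C}^n$. The supremum includes all negative integers $j$.
\end{theorem}

\begin{pf}
First, a residue identity is established. For $h$ holomorphic near $R$, let $\Lambda h=P(d/da)h(a)|_{a=R}$. Set $\rho=\delta^2/M$ and $\Psi(a)=\sum_{j\ge0}\mu_ja^j$. The series converges for $|a|<1/(4M)$, and hence on the circle $|a|=\rho$. For every integer $j$,
\begin{equation}\label{eq:residue}
\Lambda(a^je^{at})=g_j(t)+\frac1{2\pi\mathrm{i}}\oint_{|a|=\rho}a^je^{at}\Psi(a)\,da.
\end{equation}
For $j\ge0$, the integral vanishes and \eqref{eq:residue} follows by differentiating $\Lambda(e^{at})=g(t)$. For the negative powers, apply $\Lambda$ to the identity $a^{-j-1}e^{at}=\int_{-\infty}^t(t-s)^je^{as}\,ds/j!$, where $j\ge0$, and split the integral at $0$. This gives
$$\Lambda(a^{-j-1}e^{at})=g_{-j-1}(t)+\sum_{k=0}^j\mu_{j-k}\frac{t^k}{k!},$$
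and the sum is the required residue. Both sides of \eqref{eq:residue} are entire in $t$, so the identity holds for complex $t$.

Next, the curve is introduced. Let $J_\nu=J^{\nu-1}$ and $\iota(\alpha)=\sum_{\nu=1}^n\alpha_\nu J_\nu$. This is the Kronecker substitution; on the multi-indices with $|\alpha|<J$, the map $\iota$ is injective and takes values less than $Q$. Let $b(a)$ be the vector with components
$$\delta\big((\rho/a)^{J_\nu}-(\rho/R)^{J_\nu}\big),\qquad\nu=1,\dots,n,$$
so that $b(R)=0$. For a real vector $\phi=(\phi_\beta)_{|\beta|<J}$ to be selected below, define
$$\Phi(a)=\sum_{|\beta|<J}\phi_\beta(a/\rho)^{\iota(\beta)},\qquad h_u(a)=a^{-1}\Phi(a)e^{b(a)^Tu},$$
$$F(u)=\Lambda\big(h_u(a)e^{a\theta^Tu}\big),\qquad F_0(u)=\frac1{2\pi\mathrm{i}}\oint_{|a|=\rho}h_u(a)e^{a\theta^Tu}\Psi(a)\,da.$$
The Laurent series of $h_u$ converges locally uniformly on $\mathbb{C}\setminus\{0\}$ and contains only powers less than $Q$. The sum of the moduli of its coefficients is at most $Q\|\phi\|_\infty\rho^{-Q}e^{2\delta\|u\|_1}$, and $2\delta\|u\|_1\le\|u\|$. A termwise application of \eqref{eq:residue} therefore yields
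\begin{equation}\label{eq:FF0}
|F(u)-F_0(u)|\le Q\|\phi\|_\infty\rho^{-Q}e^{\|u\|}\sup_{j<Q}|g_j(\theta^Tu)|.
\end{equation}

The vector $\phi$ is now selected so that $F_0$ agrees with $p$ to high order at the origin. The substitution $a=\rho s$ shows that, for every multi-index $\alpha$,
$$\partial^\alpha F_0(0)=\delta^{|\alpha|}\sum_{|\beta|<J}A_{\alpha\beta}\phi_\beta,$$
where $A_{\alpha\beta}$ is the coefficient of $s^{\iota(\alpha)-\iota(\beta)}$ in the power series
$$G_\alpha(s)=\Psi(\rho s)\prod_{\nu=1}^n\Big(1+\frac\rho\delta\,\theta_\nu s^{J_\nu+1}-(\rho/R)^{J_\nu}s^{J_\nu}\Big)^{\alpha_\nu}.$$
The constant term of $G_\alpha$ is $\mu_0$. The series $\Psi(\rho s)$ is majorized coefficientwise by $(1-4\delta^2s)^{-1}$. Thus each of the $|\alpha|+1$ factors has a majorant with constant term $1$ and coefficient sum at most $1+2\delta$. It follows that the moduli of the nonconstant coefficients of $G_\alpha$ sum to at most $(1+2\delta)^{|\alpha|+1}-1$. When $|\alpha|<J$, this is less than $1/4$, since $J\delta\le1/64$.

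Order the multi-indices by $\iota$. The square matrix $A=(A_{\alpha\beta})_{|\alpha|,|\beta|<J}$ is then triangular with constant diagonal $\mu_0\ge3/4$. By the injectivity of $\iota$, its off-diagonal absolute row sums are at most $1/4$. Hence $\|A^{-1}\|_{\infty\to\infty}\le2$, and the entries of $A^{-1}$ are polynomials in $\theta$. Set
$$\phi=A^{-1}\big(\delta^{-|\alpha|}\partial^\alpha p(0)\big)_{|\alpha|<J},\qquad\text{so that}\qquad\|\phi\|_\infty\le2\delta^{-N}[p].$$
The Taylor coefficients of $F_0$ and $p$ agree for $|\alpha|<J$. For $|\alpha|\ge J$, the same majorant gives $|\partial^\alpha F_0(0)|\le(2\delta)^{|\alpha|}\|\phi\|_\infty$. Since $2n\delta\le1$,
$$|F_0(u)-p(u)|\le\|\phi\|_\infty\sum_{j\ge J}\frac{(2n\delta\|u\|)^j}{j!}\le2\delta^{-N}(2n\delta)^J[p]\,e^{\|u\|}.$$
This is the first term in \eqref{eq:curve}. The second term follows from \eqref{eq:FF0}, because $2Q\delta^{-N}\rho^{-Q}\le(2M/\delta^3)^Q$.

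Finally, the derivatives in $\Lambda$ are replaced by differences. For $\zeta>0$, let $\Delta_\zeta h(a)=(h(a+\zeta)-h(a))/\zeta$ and $\Lambda_\zeta h=P(\Delta_\zeta)h(R)$. Then $\Lambda_\zeta$ is a fixed real combination of evaluations at the points $a_i=R+(i-1)\zeta$, $i=1,\dots,M$. With $b_i=b(a_i)$, the function $\Lambda_\zeta(h_u(a)e^{a\theta^Tu})$ has the form of the sum in \eqref{eq:curve}. By Cauchy's estimates,
$$|\Lambda_\zeta h-\Lambda h|\le O(\zeta)\sup_{|a-R|\le1/2}|h(a)|$$
uniformly in $h$. On this disc, $|h_u(a)e^{a\theta^Tu}|$ is bounded by a multiple of $[p]e^{(R+2)\|u\|}$, and the multiple is independent of $p$, $\theta$ and $u$. A sufficiently small $\zeta$ therefore gives the third term in \eqref{eq:curve}, as well as $|a_i-R|+\|b_i\|<\xi$.
\qed\end{pf}

The number of exponentials in Theorem \ref{thm:curve} is determined by the carrier alone. The dimension and the degree only dictate how small the carrier has to be.

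\section{Explicit Bound for the Supremum Norm}\label{sec:upper}

To apply Theorem \ref{thm:curve} on the unit ball, a carrier is needed that is small on $[-1,1]$. The following construction uses a packet of Laguerre functions to place mass just outside the interval, and a Chebyshev polynomial to amplify that mass.

\begin{proposition}\label{prop:carrier}
Let $R\ge1$, let $m\ge\max\{2,R^{1/3}\}$ be an integer, and suppose that $\omega:=m\log(1+\sqrt{8m/R})\ge2$. There is an $(R,M)$-carrier $g$ with $M\le R+9m$ such that
$$\sup_{j<Q}|g_j(t)|\le5(4M^2)^Qe^{-2\omega}$$
for all $t\in[-1,1]$ and all integers $Q\ge1$.
\end{proposition}

\begin{pf}
Let $\varphi_k(s)$ be $e^{-s/2}$ times the Laguerre polynomial of degree $k$. These functions are orthonormal in $L^2(0,\infty)$, and for $s\ge0$ they satisfy \cite[Sections 5.1 and 7.21]{Szego}
\begin{gather*}
|\varphi_k|\le1,\qquad\varphi_k'=-\tfrac12\varphi_k-\sum_{i<k}\varphi_i,\\
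s\varphi_k=(2k+1)\varphi_k-(k+1)\varphi_{k+1}-k\varphi_{k-1}.
\end{gather*}
Set $k_0=\lceil R/2\rceil$ and $k_1=k_0+3m-1$. Let $z_k=\sqrt{2/(3m)}\,\sin\big(\pi(k-k_0)/(3m)\big)$ for $k_0\le k\le k_1$, and $z_k=0$ otherwise. Then
$$\sum z_k^2=1,\qquad\sum kz_k^2=k_0+\frac{3m}2,\qquad\sum(z_{k+1}-z_k)^2=4\sin^2\frac{\pi}{6m}.$$
The function $f=\sum(-1)^kz_k\varphi_k$ has unit norm. The recurrence, together with $k_0\le R\le m^3$ and $m\ge2$, gives
\begin{align*}
\int_0^\infty sf(s)^2\,ds&=\sum(4k+2)z_k^2-\sum(k+1)(z_{k+1}-z_k)^2\\
&\ge4k_0+6m+2-\frac{\pi^2(k_0+3m)}{9m^2}\ \ge\ 2R+4m.
\end{align*}
Let $T_m$ be the Chebyshev polynomial of degree $m$, $\psi(s)=f(s)T_m(s/R-1)$, and $Z=\int_0^\infty\psi^2$. The function $\max\{0,T_m(s/R-1)^2-1\}$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality for the density $f^2$ yields
$$Z\ge\sinh^2\big(m\arccosh(1+4m/R)\big)\ge\sinh^2\omega\ge e^{2\omega}/5\ge4.$$

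Define $g(t)=RZ^{-1}\psi(R(1-t))^2$. This function is $e^{Rt}$ times a polynomial of degree less than $M:=2(k_1+m)+1$, and $R<M\le R+9m$. It is a probability density on $(-\infty,1]$, and $\int_{-1}^1g\le1/Z$ because $|T_m|\le1$ on $[-1,1]$. In particular, $3/4\le\mu_0\le1$. By the recurrence, multiplication by $s$ maps $\vspan\{\varphi_0,\dots,\varphi_k\}$ into $\vspan\{\varphi_0,\dots,\varphi_{k+1}\}$ with norm at most $4(k+1)$. Therefore
$$0\le\mu_j\le\frac1{j!R^jZ}\int_0^\infty s^j\psi(s)^2\,ds\le\prod_{i=1}^j\frac{4(k_1+m+i)}{i}\le(4M)^j,$$
and $g$ is a carrier.

Let $t\in[-1,1]$. For $j<0$, $|g_j(t)|\le\int_{-1}^1g\le1/Z$. For $j\ge0$, the formula for $\varphi_k'$ and the bound $\sum|z_k|\le\sqrt M$ give $|f^{(j)}|\le M^{j+1/2}$ on $[0,\infty)$. Markov's inequality gives $|T_m^{(j)}|\le m^{2j}$ on $[-1,1]$. Leibniz's rule, applied to the four factors of $\psi^2$, then shows that
$$|g_j(t)|\le RZ^{-1}M(2RM+2m^2)^j\le Z^{-1}(4M^2)^{j+1},$$
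which completes the proof.
\qed\end{pf}

The next theorem replaces the count \eqref{eq:old}. The normalization of $V$ can always be arranged by rescaling $V$ and $\epsilon$.

\begin{theorem}\label{thm:upper}
Let $D\subset\mathbb{R}^n$ be compact, $r>0$, $N\ge0$, $0<\epsilon\le1/2$, and $R=\max\{1,\,r\max_{x\in D}\|x\|\}$. Let $L$ be given by \eqref{eq:L}. There is an integer $M$ with
$$M\le C\,\mathcal{B}(R,L),\qquad\text{and}\qquad M\le R+C\sqrt{RL}\quad\text{if }L\le R,$$
and there are affine functions $c_1,\dots,c_M$ with $c_i(x)\in N_r(x)$ for $x\in D$, for which the following statements hold.
\begin{enumerate}
\item[(i)] For each $x\in D$ and $p\in\Pi_N$, a linear combination of the functions $K(\cdot,c_i(x))$ differs from $p$ by at most $\frac\epsilon2\|p\|_{\infty,x}$ on $\overline{N_r(x)}$.
\item[(ii)] Let $V:\mathbb{R}^n\to\mathbb{R}$ be continuous, with $\|V\|_{\infty,x}\le1$ and $\inf_{p\in\Pi_N}\|V-p\|_{\infty,x}<\epsilon$ for all $x\in D$. Then there are $C^\infty$ weight functions $w_i$ such that
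$$\Big\|V-\sum_{i=1}^Mw_i(x)K(\cdot,c_i(x))\Big\|_{\infty,x}<2\epsilon\qquad\text{for all }x\in D.$$
\end{enumerate}
\end{theorem}

\begin{pf}
Let $J$ and $Q$ be as in Theorem \ref{thm:curve}, and set $\delta=\epsilon^{1/(N+1)}/(4n^3J^2)$. Note that $\delta\le1/128$, $Q\ge4$ and $\delta^Q\le\epsilon$. Suppose that an integer $m\ge\max\{2,R^{1/3}\}$ satisfies
\begin{equation}\label{eq:m}
m\log\big(1+\sqrt{8m/R}\big)\ge3Q\log\frac{R+9m}{\delta}.
\end{equation}
It is first shown that (i) and (ii) hold with some $M\le R+9m$.

Apply Theorem \ref{thm:curve} to the carrier of Proposition \ref{prop:carrier}. Let $p\in\Pi_N$ satisfy $|p|\le1$ on $B$. Markov's inequality on the cube $[-n^{-1/2},n^{-1/2}]^n$ gives $[p]\le(nJ^2)^N\le\delta^{-Q}$. For $u\in B$, the first term in \eqref{eq:curve} contributes at most
$$2e\delta(4n^3J^2\delta)^{N+1}=2e\delta\epsilon\le\epsilon/8.$$
By \eqref{eq:m}, $e^{-2\omega}\le(\delta/M)^{6Q}$. Hence the second term contributes at most
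$$5e\,(8M^3/\delta^4)^Q(\delta/M)^{6Q}\le5e\,(8\delta)^Q\delta^Q\le\epsilon/8.$$
Select $\xi\le r^2$ so small that the third term contributes at most $\epsilon/4$.

For $x\in D$, put $\theta=rx/R\in B$ and
\begin{equation}\label{eq:centers}
c_i(x)=\frac{a_i\theta+b_i}{r}=\frac{a_i}{R}\,x+\frac{b_i}{r}.
\end{equation}
Then $\|c_i(x)-x\|<\xi/r\le r$. If $y=x+ru$, then
$$e^{(a_i\theta+b_i)^Tu}=\frac{K(y,c_i(x))}{K(x,c_i(x))}.$$
Thus (i) holds with the weights $W_i(p(x+r\,\cdot\,),rx/R)/K(x,c_i(x))$, which are linear in $p$ and smooth in $x$.

For (ii), a polynomial that satisfies $\|V-p\|_{\infty,x}<\epsilon$ at one state does so at all nearby states. A smooth partition of unity therefore produces a smooth map $x\mapsto p_x\in\Pi_N$ with $\|V-p_x\|_{\infty,x}<\epsilon$ on $D$. Applying (i) to $p_x$ gives smooth weights and an error less than $\epsilon+\frac\epsilon2(1+\epsilon)<2\epsilon$.

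It remains to solve \eqref{eq:m}. By \eqref{eq:L}, $L>1$, and each of $Q$, $Q\log Q$ and $Q\log(1/\delta)$ is at most $CL$. Also, $Q\log L=Q\log Q+Q\log(L/Q)\le CL$. Hence the right side of \eqref{eq:m} is at most
$$C_1L\log\Big(e+\frac{R+9m}{L}\Big),$$
where $C_1$ depends only on $n$. Let $A\ge2$ be a constant.

If $L\le R$, set $y=R/L$ and $m=\lceil A\sqrt{RL}\,\rceil$. Then $m/R\ge y^{-1/2}$. Since $\log(1+\sqrt8\,v)\ge v$ for $v\in[0,1]$, the left side of \eqref{eq:m} is at least $ALy^{1/4}$. The right side is at most $C_1L\log(e+19Ay)$.

If $L>R$, set $y=L/R$ and $m=\lceil AL/\log(e+y)\rceil$. Then $m/R\ge\sqrt y$, since $\log(e+y)\le2\sqrt y$. The left side of \eqref{eq:m} is at least $\frac m4\log(e+y)\ge AL/4$. The right side is at most $C_1L\log(e+19A)$.

In both cases $m\ge\max\{2,R^{1/3}\}$, and \eqref{eq:m} holds for all $y\ge1$ once $A$ is large in terms of $C_1$. The stated bounds follow from $M\le R+9m$.
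\qed\end{pf}

The bound is calculable, since any admissible solution of \eqref{eq:m} gives $M\le R+9m$. Moreover, the centers \eqref{eq:centers} do not depend on $V$, and both centers and weights vary smoothly with the state. In Theorem 4.1 of \cite{RKD} they are selected separately at each state.

\section{Sharpness of the Explicit Bound}\label{sec:lower}

This section shows that no placement of the centers in $N_r(x)$ improves the order in Theorem \ref{thm:upper}. Suppose that $\|x\|\ge2\max\{r,1/r\}$, and set $R=r\|x\|$ and $R_0=R-r^2$, so that $R_0\ge R/2\ge1$. Rotate the coordinates so that $x$ points along the first axis, and write $y=x+ru$ with $u=(t,v)\in\mathbb{R}\times\mathbb{R}^{n-1}$. A combination of $M$ kernels with centers in $N_r(x)$ then belongs to a space of the form
\begin{equation}\label{eq:E}
E=\vspan\{e^{a_it+b_i^Tv}:i=1,\dots,M\},\qquad a_i\ge R_0,\quad b_i\in\mathbb{R}^{n-1}.
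\end{equation}
After repeated frequencies are replaced by new ones, it may be assumed that $\dim E=M$.

The term $R$ in \eqref{eq:L} is already forced by the constant function. The proof is an estimate of the infinite--finite range type (cf. \cite{MS,BE}).

\begin{proposition}\label{prop:linear}
Let $f(s)=\sum_{i=1}^Mw_ie^{-a_is}$ with $a_i\ge R_0\ge1$. If $|f-1|\le1/2$ on $[0,2]$, then $M\ge R_0-CR_0^{1/3}\log(eR_0)$.
\end{proposition}

\begin{pf}
It may be assumed that $R_0\ge8$. Let $\sigma=R_0^{2/3}$, $\kappa=\sigma/R_0\le1/2$, and $\Gamma=\big(\frac{1+\kappa}{1-\kappa}\big)^M$. The Laplace transform of $f$ has the form $P(z)/\prod(z+a_i)$ with $\deg P<M$. Let $\tilde f$ be the function whose transform is $P(-z)/\prod(z+a_i)$. The two functions have the same norm in $L^2(0,\infty)$, by Plancherel's theorem. On the line $\operatorname{Re}z=-\sigma$, the product $\prod|a_i-z|/|a_i+z|$ is at most $\Gamma$. A second application of Plancherel's theorem gives
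$$\|e^{\sigma s}f\|_2\le\Gamma\|e^{-\sigma s}\tilde f\|_2\le\Gamma\|f\|_2.$$
Let $T$ be the $L^2$ norm of $f$ over $(2-1/\sigma,\infty)$. The hypothesis yields $T\ge1/(2\sqrt\sigma)$ and $\|f\|_2\le3+T\le7\sqrt\sigma\,T$. Thus $e^{2\sigma-1}T\le7\sqrt\sigma\,\Gamma T$, and
$$2\sigma-\log(7e\sqrt\sigma)\le\log\Gamma\le\frac{2M\kappa}{1-\kappa^2}.$$
Substituting the values of $\sigma$ and $\kappa$ gives the conclusion.
\qed\end{pf}

Proposition \ref{prop:linear} also explains the size of \eqref{eq:old}. On the diameter of $\overline{N_r(x)}$ parallel to $x$, a function $e^{x^Ty}q(y)$ with $\deg q\le S$ is a uniform limit of sums of $S+1$ exponentials with $a_i\ge R$. If it differs from $1$ by less than $1/2$, then $S\ge(1-o(1))R$.

The second term in \eqref{eq:L} has a different origin. Every eigenvalue of $\partial_t$ on $E$ is at least $R_0$. If $E$ contains many slowly varying functions, then $\partial_t$ also has many small singular values, and the remaining singular values must compensate in the determinant. To make this precise, let $\ell=1/(4\sqrt n)$ and $\Omega_s=[-s,0]\times[-\ell,0]^{n-1}$. Let $\|\cdot\|_s$ be the norm of $L^2(\Omega_s)$ with respect to the measure $\ell^{-n}du$.

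\begin{proposition}\label{prop:det}
Let $E$ be as in \eqref{eq:E}, and let $\lambda>0$. If $\|\partial_tG\|_{2\ell}\le\lambda\|G\|_\ell$ for all $G$ in a $d$-dimensional subspace of $E$, then
$$d\log(M/\lambda)\le CM\log(e+M/R).$$
\end{proposition}

\begin{pf}
Let $h=\ell/M$, and define $\mathcal{S}G(t,v)=G(t-h,v)$. The operator $\mathcal{S}$ is diagonalizable on $E$, with eigenvalues $z_i=e^{-a_ih}\in(0,1)$.

The first step is a doubling inequality of Tur\'an type \cite{Turan}. By Newton's interpolation formula, the remainder of $z^k$ modulo $\prod_{i=1}^M(z-z_i)$ is $\sum_{j<M}\gamma_j\prod_{i\le j}(z-z_i)$. The divided differences $\gamma_j$ satisfy $0\le\gamma_j\le\binom kj$. The moduli of the coefficients of the remainder therefore sum to at most $\sum_j\binom kj2^j=3^k$. Consequently, for $G\in E$,
$$\|\mathcal{S}^kG\|_h\le3^k\max_{0\le j<M}\|\mathcal{S}^jG\|_h\le3^k\|G\|_\ell.$$
Summing the squares over $0\le k<2M$ gives $\|G\|_{2\ell}\le9^M\|G\|_\ell$.

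Let $\Gamma(s)$ be the Gram determinant of a fixed basis of $E$ in $L^2(\Omega_s)$. The doubling inequality implies $\Gamma(2\ell)\le9^{2M^2}\Gamma(\ell)$. Hence one of the $M$ numbers $s=\ell,\ell+h,\dots,2\ell-h$ satisfies $\Gamma(s+h)\le9^{2M}\Gamma(s)$.

Regard $I-\mathcal{S}$ as a map from $(E,\|\cdot\|_{s+h})$ to $(E,\|\cdot\|_s)$. The product of its singular values is
$$\sqrt{\frac{\Gamma(s)}{\Gamma(s+h)}}\,\prod_{i=1}^M(1-z_i)\ge9^{-M}(1-e^{-hR_0})^M.$$
Each singular value is at most $2$. On the given subspace,
$$\|G-\mathcal{S}G\|_s\le h\|\partial_tG\|_{2\ell}\le h\lambda\|G\|_{s+h},$$
so at least $d$ singular values are at most $h\lambda\le\lambda/M$. Therefore
$$(1-e^{-hR_0})^M\le18^M(\lambda/M)^d.$$
The conclusion follows from $(1-e^{-hR_0})^{-1}\le1+M/(\ell R_0)$ and $R_0\ge R/2$.
\qed\end{pf}

Since the centers may depend on the function, the subspace in Proposition \ref{prop:det} has to be extracted from a single approximant. This is done with translates of an approximant to a chirp.

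\begin{proposition}\label{prop:chirp}
There is a number $q_0$, depending only on $n$, such that the following statements hold for $q\ge q_0$, $0<\epsilon\le1/2$ and $F\in E$.
\begin{enumerate}
\item[(a)] If $|F(u)-\cos(q\|u\|^2)|\le0.55$ on $B$, then $q^n\log q\le CM\log(e+M/R)$.
\item[(b)] If $|F(t,v)-\cos(q\|v\|^2)|\le0.55$ and $|F(t,v)-F(t',v)|\le3\epsilon$ for all $(t,v),(t',v)\in B$, then $q^{n-1}\log(1/\epsilon)\le CM\log(e+M/R)$.
\end{enumerate}
\end{proposition}

\begin{pf}
Let $U$ denote the cosine in question, and let $k=n$ in case (a) and $k=n-1$ in case (b). Let $\mathcal{U}$ be the integral operator on $L^2(\Omega_\ell)$ with kernel $U(u+u')$. On $\mathbb{R}^k$, the kernel $e^{\mathrm{i}q\|z+z'\|^2}$ differs from the Fourier kernel $e^{2\mathrm{i}qz^Tz'}$ by unimodular factors in $z$ and in $z'$. Plancherel's theorem gives
$$\|\mathcal{U}\|\le\big(\pi/(q\ell^2)\big)^{k/2}.$$
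The same estimate with $2q$ in place of $q$, tested on constant functions, shows that the mean of $2U(u+u')^2-1$ tends to zero as $q\to\infty$. Thus the Hilbert--Schmidt norm satisfies $\|\mathcal{U}\|_{HS}\ge0.7$ for large $q$.

Define $G(t,v)=\sigma^{-1}\int_0^\sigma F(t-s,v)\,ds$, which belongs to $E$. In case (a) take $\sigma=1/(40q)\le\ell$ and $\mu=124q$. In case (b) take $\sigma=\ell$ and $\mu=3\epsilon/\ell$. The cube $[-4\ell,0]^n$ lies in $B$, the function $U$ is $2q$-Lipschitz on $B$, and in case (b) it is independent of $t$. Hence, in both cases,
$$|G-U|\le0.6\quad\text{and}\quad|\partial_tG|\le\mu\qquad\text{on }\Omega_{2\ell}+\Omega_\ell.$$

Let $\mathcal{G}:L^2(\Omega_\ell)\to L^2(\Omega_\ell)$ and $\mathcal{D}:L^2(\Omega_\ell)\to L^2(\Omega_{2\ell})$ be the integral operators with kernels $G(u+u')$ and $\partial_tG(u+u')$. For each $f$, the function $\mathcal{G}f$ is the restriction of an element of $E$ whose $t$-derivative is $\mathcal{D}f$. Moreover, $\|\mathcal{U}-\mathcal{G}\|_{HS}\le0.6$ and $\|\mathcal{D}\|_{HS}\le\sqrt2\,\mu$.

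Set $\lambda=30\mu$. Let $\mathcal{P}$ be the orthogonal projection onto the positive spectral subspace of the finite rank operator $\lambda^2\mathcal{G}^*\mathcal{G}-\mathcal{D}^*\mathcal{D}$, and let $d$ be the rank of $\mathcal{P}$. Every nonzero $f$ in the range of $\mathcal{P}$ satisfies $\|\mathcal{D}f\|_{2\ell}<\lambda\|\mathcal{G}f\|_\ell$. Thus $\mathcal{G}$ maps this range injectively onto a subspace to which Proposition \ref{prop:det} applies. On the kernel of $\mathcal{P}$, $\lambda\|\mathcal{G}f\|_\ell\le\|\mathcal{D}f\|_{2\ell}$. Therefore
\begin{align*}
0.7&\le\|\mathcal{U}\mathcal{P}\|_{HS}+\|(\mathcal{U}-\mathcal{G})(I-\mathcal{P})\|_{HS}+\|\mathcal{G}(I-\mathcal{P})\|_{HS}\\
&\le\sqrt d\,\|\mathcal{U}\|+0.6+\sqrt2/30.
\end{align*}
It follows that $M\ge d\ge\|\mathcal{U}\|^{-2}/400\ge q^k/C$. Since $n\ge2$, for large $q$ this gives $M/\lambda\ge\sqrt q$ in case (a) and $M/\lambda\ge1/\epsilon$ in case (b). Proposition \ref{prop:det} completes the proof.
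\qed\end{pf}

\begin{theorem}\label{thm:lower}
Let $r>0$, $N\ge0$, $0<\epsilon\le1/2$, $\|x\|\ge2\max\{r,1/r\}$, and $R=r\|x\|$. Then
$$M^*(x)\ge C^{-1}\mathcal{B}(R,L)\qquad\text{and}\qquad M^*(x)\ge R-r^2-CR^{1/3}\log R.$$
\end{theorem}

\begin{pf}
Let $M=M^*(x)$, and let $F_1$ be an $M$-term approximant to the constant $1$, written in the variables $(t,v)$. Proposition \ref{prop:linear}, applied to $f(s)=F_1(1-s,0)$, gives the second inequality. Since $M\ge1$ and $R_0\ge R/2$, it also gives $M\ge R/C$. The first inequality will be deduced from
\begin{equation}\label{eq:implicit}
L\le CM\log(e+M/R).
\end{equation}

Suppose first that $N\ge N_0:=\max\{20q_0,8\}$, and set $q=N/20$. Let $T$ be the Taylor polynomial of $\cos(qz)$ of order $j=\lfloor N/2\rfloor$. On $[0,1]$, its error is at most
$$\frac{q^{j+1}}{(j+1)!}\le(e/10)^{N/2}\le0.01.$$
The polynomials $T(\|u\|^2)$ and $T(\|v\|^2)$ belong to $\Pi_N$ and are bounded by $1.01$ on $B$. Each of them is therefore within $1.01\epsilon$ of an element of a space \eqref{eq:E}. These two approximants satisfy the hypotheses of parts (a) and (b) of Proposition \ref{prop:chirp}, respectively. Adding the conclusions gives \eqref{eq:implicit}.

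If $N<N_0$, then $L\le C\log(1/\epsilon)$. The function $G(t,v)=\ell^{-1}\int_0^\ell F_1(t-s,v)\,ds$ satisfies $G\ge1/2$ and $|\partial_tG|\le2\epsilon/\ell$ on $\Omega_{2\ell}$. Proposition \ref{prop:det}, with $d=1$ and $\lambda=6\epsilon/\ell$, again gives \eqref{eq:implicit}.

If $M\le L$, then \eqref{eq:implicit} implies $M\ge C^{-1}L/\log(e+L/R)$. If $M>L$, this inequality is immediate. Together with $M\ge R/C$, it proves the theorem.
\qed\end{pf}

Theorems \ref{thm:upper} and \ref{thm:lower} establish \eqref{eq:main}. They also show that $M^*(x)/(r\|x\|)\to1$ when $r$ is fixed and $L/R\to0$. The same arguments determine the count for the classical smoothness classes.

\begin{corollary}\label{cor:smooth}
Fix $r>0$ and an integer $s\ge1$. Let $\mathcal{V}$ be the set of $C^s$ functions on $\mathbb{R}^n$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. Let $D$ be a compact set with $X=\max_{x\in D}\|x\|\ge2\max\{r,1/r\}$. For $0<\epsilon\le\epsilon_0(n,s,r)$, consider the least $M$ such that, for all $V\in\mathcal{V}$ and $x\in D$, some combination of $M$ kernels centered in $N_r(x)$ is within $\epsilon$ of $V$ on $\overline{N_r(x)}$. This number lies between two positive multiples of
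$$\mathcal{B}\big(rX,\ \epsilon^{-n/s}\log(1/\epsilon)\big),$$
and the multiples depend only on $n$, $s$ and $r$.
\end{corollary}

\begin{pf}
By Jackson's theorem \cite{Timan}, the distance from $V\in\mathcal{V}$ to $\Pi_N$ on a ball of radius $r$ is at most $C(n,s,r)(N+1)^{-s}$. Theorem \ref{thm:upper}(ii), with $\epsilon/2$ in place of $\epsilon$ and $N$ of order $\epsilon^{-1/s}$, gives the upper bound.

For the lower bound, take $x\in D$ with $\|x\|=X$. The function $V=1$ gives $M\ge rX/C$. Let $\chi$ be a fixed smooth function of compact support that equals $1$ on $B$. The function defined by $V(x+ru)=2\epsilon\chi(u)\cos(q\|u\|^2)$ belongs to $\mathcal{V}$ when $q$ is a sufficiently small multiple of $\epsilon^{-1/s}$. Proposition \ref{prop:chirp}(a) applies to its approximant divided by $2\epsilon$. This yields \eqref{eq:implicit} with $q^n\log q$ in place of $L$, and the argument concludes as before.
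\qed\end{pf}

Three regimes can be read from Corollary \ref{cor:smooth}. Let $m=\epsilon^{-n/s}$ and $R=rX$. If $R\le m^{\eta}$ for a fixed $\eta<1$, then the count has order $m$, and the position of the state costs only a constant factor. If $R=m$, then the count has order $m\log m/\log\log m$, so no bound of order $m+R$ is possible. If $R\ge m\log m$, then the count has order $R$. In comparison, \eqref{eq:old} has order at least $m+R^n$ throughout.

\section{Exact Asymptotics for the Hilbert Space Norm}\label{sec:hilbert}

The weight update law of \cite{RKD} minimizes the Hilbert space norm of the error. For that norm, Theorem 3.1 of \cite{RKD} asserts only that a finite number of kernels suffices. The following theorem identifies this number as $(1+o(1))X^2$ when the state ranges over a ball of large radius $X$.

\begin{theorem}\label{thm:hilbert}
Let $V\in H$, $0<\epsilon<\|V\|_H$, $r>0$, and $0<\kappa<1$. The following statements hold for all sufficiently large $X$.
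\begin{enumerate}
\item[(i)] There are $M\le X^2/\kappa^2+2$ affine center functions $c_i$ and polynomial weight functions $w_i$ such that, whenever $\|x\|\le X$, each $c_i(x)$ lies in $N_r(x)$ and
$$\Big\|V-\sum_{i=1}^Mw_i(x)K(\cdot,c_i(x))\Big\|_H<\epsilon.$$
\item[(ii)] If $\|x\|=X$, then no combination of at most $\kappa X^2$ kernels with centers in $N_r(x)$ is within $\epsilon$ of $V$ in $H$.
\end{enumerate}
\end{theorem}

\begin{pf}
For (i), select $N$ and $p\in\Pi_N$ with $\|V-p\|_H<\epsilon/2$. Let $k=\lceil X^2/\kappa^2\rceil$, $M=k+1$, $Y=X/\kappa$, and
$$g(t)=\frac{X^{k+1}}{k!}(Y-t)^ke^{-X(Y-t)}.$$
On $(-\infty,Y]$, this is the density of $Y-\gamma/X$, where $\gamma$ is a gamma random variable with mean and variance $M$. Since $XY\le\kappa M$, Chebyshev's inequality shows that $\mu_0=\Pr(\gamma\ge XY)\to1$ as $X\to\infty$. Also, $0\le\mu_j\le\binom{M+j-1}{j}X^{-j}\le M^j$ for $X\ge1$. Thus $g$ is an $(X,M)$-carrier for large $X$.

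For $z\in\mathbb{C}$, completing the square gives
$$|g(z)|e^{-\kappa|z|^2/2}=\frac{X^{k+1}}{k!}e^{-XY/2}|z-Y|^ke^{-\kappa|z-Y|^2/2}.$$
The maximum occurs where $|z-Y|^2=k/\kappa$. Since $k!\ge(k/e)^k$ and $XY/k\le\kappa$, the maximum is at most
$$X\Big(\frac{XY}{k}\,e^{1-XY/k}\Big)^{k/2}\le X(\kappa e^{1-\kappa})^{k/2}=:\zeta_X,$$
and $\zeta_X$ decays exponentially in $X^2$. Cauchy's estimates on unit discs for $j\ge0$, and integration along $[0,z]$ for $j<0$, yield
$$\sup_{j<Q}|g_j(z)|\le2\,Q!\,\zeta_X\,e^{\kappa|z|^2/2+|z|}.$$

Apply Theorem \ref{thm:curve} with $R=X$ and $\theta=x/X$, and set $c_i(x)=a_ix/X+b_i$ and $w_i(x)=W_i(p,x/X)$. Since $|\theta^Tu|\le\|u\|$ and $\kappa<1$, each of the three terms in \eqref{eq:curve} is square integrable against the Gaussian weight in \eqref{eq:fock}, uniformly in $\theta$. First select $\delta$, independently of $X$, so that the first term has norm less than $\epsilon/6$. The norm of the second term is then at most a fixed multiple of $M^Q\zeta_X$, which is less than $\epsilon/6$ for large $X$. Finally, select $\xi<r$ so that the third term has norm less than $\epsilon/6$. This proves (i).

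Suppose that (ii) fails along a sequence $X\to\infty$. Let $F_X$ be the corresponding approximants, with states $x$ and centers $c_i$. Put $\theta_X=x/X$ and $a_i=\theta_X^Tc_i\ge X-r$. Then $\lambda_X:=\sum a_i^{-2}\le(1+\kappa)/2$ for large $X$, and $\sum a_i^{-3}\to0$. Pass to a subsequence on which $\theta_X\to\theta$, $\lambda_X\to\lambda_0$, and $F_X\to F$ weakly in $H$. The function
$$\Theta_X(z)=\prod_i\Big(1-\frac{\theta_X^Tz}{a_i}\Big)e^{\theta_X^Tz/a_i}$$
vanishes at every center, and it converges pointwise to $e^{-\lambda_0(\theta^Tz)^2/2}$. The inequality $|(1-w)e^w|\le e^{|w|^2/2}$, valid for $w\in\mathbb{C}$, shows that $|\Theta_X(z)|\le e^{(1+\kappa)\|z\|^2/4}$. By dominated convergence, $p\,\Theta_X$ converges in $H$ for every real polynomial $p$. The reproducing property gives $\langle p\,\Theta_X,F_X\rangle_H=0$. Hence the function
$$I_p(\lambda)=\int_{\mathbb{C}^n}p(z)e^{-\lambda(\theta^Tz)^2/2}\,\overline{F(z)}\,e^{-\|z\|^2}\,dz,$$
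which is holomorphic for $|\lambda|<1$, vanishes at $\lambda_0$ for every $p$. Each derivative of $I_p$ is a function of the same form with a different polynomial. Therefore all derivatives of $I_p$ vanish at $\lambda_0$, and $I_p(0)=0$. Thus $F$ is orthogonal to all polynomials, so $F=0$. By weak lower semicontinuity, $\|V\|_H\le\liminf\|V-F_X\|_H\le\epsilon$, which contradicts the hypothesis.
\qed\end{pf}

The offsets $c_i(x)-x$ in Theorem \ref{thm:hilbert} depend on the state. Constant offsets, such as those in the gradient chase simulation of \cite{RKD}, cannot achieve the order $X^2$ when $n\ge3$.

\begin{proposition}\label{prop:rigid}
Let $D\subset\mathbb{R}^n$ be compact, $d_1,\dots,d_M\in\mathbb{R}^n$, and $0<\epsilon<1$. If, for each $x\in D$, the constant function $1$ is within $\epsilon$ of $\vspan\{K(\cdot,x+d_i)\}$ in $H$, then $M\ge(1-\epsilon^2)(2\pi)^{-n/2}\operatorname{vol}(D)$.
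\end{proposition}

\begin{pf}
Let $k_x=e^{-\|x\|^2/2}K(\cdot,x)$. The map $f\mapsto k_{-x}f(\cdot+x)$ is unitary on $H$. It sends $1$ to the unit vector $k_{-x}$, and it sends the given span to the fixed space $\vspan\{K(\cdot,d_i)\}$. If $\{f_j\}$ is an orthonormal basis of that space, then $\sum_j\langle f_j,k_{-x}\rangle_H^2\ge1-\epsilon^2$ for $x\in D$. Now $\langle k_x,k_y\rangle_H=e^{-\|x-y\|^2/2}$, and convolution with this Gaussian has norm $(2\pi)^{n/2}$ on $L^2(\mathbb{R}^n)$. By duality, $\int_{\mathbb{R}^n}\langle f_j,k_{-x}\rangle_H^2\,dx\le(2\pi)^{n/2}$. Integration over $D$ gives the result.
\qed\end{pf}

\section{A Gradient Chase with the Optimal Number of Kernels}\label{sec:chase}

The Gradient Chase Theorem \cite[Theorem 6.1]{RKD} bounds the excess of the error over that of the ideal weights, and its proof requires an invertible Gram matrix. The centers of Theorem \ref{thm:hilbert} may coincide at exceptional states. A small leakage term removes this difficulty, and the total error can then be bounded. The proof is the standard contraction argument for a drifting minimizer (cf. \cite{Popkov}); only the number of kernels is new.

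\begin{theorem}\label{thm:chase}
Let $V$, $\epsilon$, $X$, $M$ and $c_i$ be as in Theorem \ref{thm:hilbert}(i). Set $\mathbf{K}(x)=(K(c_i(x),c_j(x)))_{i,j}$ and $\mathbf{V}(x)=(V(c_i(x)))_i$. Suppose that $\|x(t)\|\le X$ and $\|\dot x(t)\|\le\bar v$ for $t\ge0$. There are constants $\sigma,\Gamma,\tau>0$ with the following property. If $0<\Delta t<\tau^{-1}$, $x^k=x(k\Delta t)$, and
$$\hat w^{k+1}=\hat w^k-\Gamma^{-1}\big((\mathbf{K}(x^k)+\sigma I)\hat w^k-\mathbf{V}(x^k)\big),$$
then, for every initial value $\hat w^0$,
$$\limsup_{t\to\infty}\Big\|V-\sum_{i=1}^M\hat w_i^{\lfloor t/\Delta t\rfloor}K(\cdot,c_i(x(t)))\Big\|_H<\epsilon.$$
\end{theorem}

\begin{pf}
Let $\mathcal{E}(w,x)=\|V-\sum w_iK(\cdot,c_i(x))\|_H^2$, and let $w(x)$ be the weights of Theorem \ref{thm:hilbert}(i). By compactness, there are $\sigma>0$ and $0<\epsilon_1<\epsilon$ such that
$$\mathcal{E}(w(x),x)+\sigma\|w(x)\|^2\le\epsilon_1^2\qquad\text{for }\|x\|\le X.$$
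The minimizer of $\mathcal{E}(\cdot,x)+\sigma\|\cdot\|^2$ is $w_\sigma(x)=(\mathbf{K}(x)+\sigma I)^{-1}\mathbf{V}(x)$, so $\mathcal{E}(w_\sigma(x),x)\le\epsilon_1^2$. The function $w_\sigma$ is smooth; let $\beta$ be a Lipschitz constant for it on the ball of radius $X$.

Set $\Gamma=\sigma+\max_{\|x\|\le X}\|\mathbf{K}(x)\|$. Since $\mathbf{K}(x)$ is positive semidefinite, the errors $e_k=\|\hat w^k-w_\sigma(x^k)\|$ satisfy
$$e_{k+1}\le(1-\sigma/\Gamma)e_k+\beta\bar v\Delta t.$$
Hence $\limsup e_k\le\Gamma\beta\bar v\Delta t/\sigma$. Between updates, $w_\sigma(x(t))$ moves by at most $\beta\bar v\Delta t$. The limit superior in the theorem is therefore at most $\epsilon_1+\sqrt\Gamma\,(1+\Gamma/\sigma)\beta\bar v\Delta t$, which is less than $\epsilon$ for small $\Delta t$.
\qed\end{pf}

\section{Conclusion}

The number of exponential kernels required by the StaF method has been determined for states away from the origin. In the supremum norm, the count $\binom{n+N+S}{n}$ is replaced by $R+L/\log(e+L/R)$. This order is optimal simultaneously in the degree, the accuracy and the position of the state. For a fixed accuracy and a large operating region of radius $X$, the count is asymptotically $rX$ in the supremum norm and $X^2$ in the Hilbert space norm, in every dimension $n\ge2$. Both counts are attained with affine centers and smooth weights.

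Two questions are not addressed. The constants in \eqref{eq:main} depend on $n$ and have not been optimized, so \eqref{eq:old} may be numerically smaller for moderate values of the parameters. Also, as in the proof of \eqref{eq:old}, the centers are tightly clustered and the weights may be very large. No claim is made about numerical conditioning or about the size of the update frequency in Theorem \ref{thm:chase}. The optimal count under a prescribed bound on the weights remains to be found.

\begin{thebibliography}{99}

\bibitem{RKD}
J.~A. Rosenfeld, R.~Kamalapurkar, W.~E. Dixon, State following (StaF) kernel functions for function approximation, arXiv:1503.04854 (2015).

\bibitem{KRD}
R.~Kamalapurkar, J.~A. Rosenfeld, W.~E. Dixon, Efficient model-based reinforcement learning for approximate online optimal control, Automatica 74 (2016) 247--258.

\bibitem{dBR}
C.~de~Boor, A.~Ron, On multivariate polynomial interpolation, Constr. Approx. 6 (1990) 287--302.

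\bibitem{Mhaskar}
H.~N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164--177.

\bibitem{SV}
E.~B. Saff, R.~S. Varga, Uniform approximation by incomplete polynomials, Internat. J. Math. Math. Sci. 1 (1978) 407--420.

\bibitem{MS}
H.~N. Mhaskar, E.~B. Saff, Where does the sup norm of a weighted polynomial live?, Constr. Approx. 1 (1985) 71--91.

\bibitem{Totik}
V.~Totik, Weighted Approximation with Varying Weight, Lecture Notes in Mathematics 1569, Springer, 1994.

\bibitem{CPSS}
F.~Colombo, S.~Pinton, I.~Sabadini, D.~C. Struppa, The general theory of superoscillations and supershifts in several variables, arXiv:2301.13482 (2023).

\bibitem{BGS}
Y.~A. Bhat, S.~Ghosh, J.~Swain, Critical Gaussian asymptotics for directional superoscillations: STFT and Gabor consequences, arXiv:2611.24336 (2026).

\bibitem{FZ}
D.~Fern\'andez, E.~Zuazua, Adaptive Gaussian approximation of elliptic problems, arXiv:2612.04331 (2026).

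\bibitem{CC}
F.~Cottier, U.~Chabaud, Lower bounds on coherent state rank, arXiv:2604.00766 (2026).

\bibitem{Zhu}
K.~Zhu, Analysis on Fock Spaces, Graduate Texts in Mathematics 263, Springer, 2012.

\bibitem{Szego}
G.~Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

\bibitem{BE}
P.~Borwein, T.~Erd\'elyi, Polynomials and Polynomial Inequalities, Graduate Texts in Mathematics 161, Springer, 1995.

\bibitem{Turan}
P.~Tur\'an, On a New Method of Analysis and Its Applications, Wiley, 1984.

\bibitem{Timan}
A.~F. Timan, Theory of Approximation of Functions of a Real Variable, Pergamon Press, 1963.

\bibitem{Popkov}
A.~Yu. Popkov, Gradient methods for nonstationary unconstrained optimization problems, Autom. Remote Control 66 (2005) 883--891.

\end{thebibliography}
\end{document}
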